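# Gaussian Graphical Models as Networks with Independent Edge Noise: The Degree of a Known Candidate Graph Replaces the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection theory assumes a network with independent edges, whereas a graph estimated from multivariate data has dependent errors. We show that this dependence can be removed with far fewer observations than nodes. Suppose that the concentration matrix of a Gaussian vector has eigenvalues in a fixed known interval $[a,b]$, and that its graph lies inside a known candidate graph with $p$ nodes and maximal degree $d$. If $n\ge C(d+1)\log^{12}(np)$, a randomized estimator equals, up to a polynomially small total variation error, the concentration matrix plus independent Gaussian noise of variance $(1+\epsilon)b^2/n$ on all candidate edges. Conversely, such a noisy matrix with variance $(1-\epsilon)a^2/n$ can be turned into $n$ observations. Both constants are optimal, and for every candidate graph a sample size of order $d$ is necessary at these noise levels. Without a candidate graph, and if $n=o(p)$, no estimator selects edges independently, with probabilities determined by their weights, and has nontrivial power at weights of order $n^{-1/2}$. The conversions are explicit but are not shown to run in polynomial time.

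**Keywords:** community detection; graphical model; comparison of experiments; stochastic block model

## 1. Introduction

A Gaussian graphical model represents the conditional dependencies among $p$ variables by a graph, which has to be estimated from data at the nodes. Network analysis starts from a graph that is observed. Its guarantees for finding communities, such as those of Lei and Rinaldo (2015) for the stochastic block model, rely on the edges being independent.

In brain imaging the two are often chained: a graph is estimated and then clustered as if it had been observed. Pircalabelu and Claeskens (2020) objected that this has no theoretical support, because estimated edges do not follow a Bernoulli model. They proposed instead to estimate the graph and the communities jointly. Their objection raises a question about the model itself. Is there any estimator whose output can be treated as an observed network, in particular when $p$ is much larger than $n$, and how much information must it give up?

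The main contribution of this manuscript is an answer for well-conditioned models whose edges are confined to a known candidate graph, given for example by spatial or anatomical constraints. The sample and a network with independent Gaussian edge noise can be converted into each other. Up to logarithms, the required sample size is the maximal degree of the candidate graph. For bounded degree, $p$ may be as large as $\exp(cn^{1/12})$. The candidate graph is otherwise arbitrary, and the true edges may be arbitrarily weak. We also show that sparsity alone cannot replace the candidate graph.

Section 2 states the problem and Section 3 discusses earlier work. Section 4 describes the estimator. Section 5 contains the main results and Section 6 their consequences for community detection. Section 7 discusses limitations. All proofs are in Appendix A.

## 2. Model and Conversion Problem

The *sample* is an $n\times p$ matrix $X$ with independent $N(0,\Theta^{-1})$ rows, where $p\ge2$. For a candidate graph $H$ with maximal degree $d$, let $\mathcal L_H$ be the space of symmetric matrices whose off-diagonal entries vanish outside $H$.

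The conversions exist for any linear space $\mathcal L$ of symmetric matrices that contains $I$. Take a Frobenius-orthonormal basis $E_1,\dots,E_k$ of $\mathcal L$ and put

$$E(\vartheta)=\sum_e\vartheta_eE_e,\qquad v=\max\Big\{1,\Big\|\sum_eE_e^2\Big\|\Big\},\qquad G=\sqrt2\,E(g),\quad g\sim N(0,I_k).$$

Here $\|\cdot\|$ is the spectral norm, and $|\cdot|$ will denote the Euclidean norm. For $\mathcal L_H$ we have $v=1+d/2$. In that case $G$ has independent $N(0,1)$ entries on the edges of $H$ and independent $N(0,2)$ entries on the diagonal.

The *network with noise level* $\sigma$ is the matrix

$$\Theta+\sigma G. \tag{1}$$

A *conversion with error* $\eta$ from the sample to the network is a Markov kernel, not depending on $\Theta$, whose output is within total variation distance $\eta$ of (1) for every $\Theta$ in the parameter set. Conversions from the network to the sample are defined in the same way. The infimum of the possible errors is the deficiency of Le Cam (1986).

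## 3. A Note on Connections with Existing Literature

Ren et al. (2015) and Janková and van de Geer (2015) obtain asymptotically normal estimators of single entries of a sparse $\Theta$. They need no candidate graph, but they require the squared degree to be small compared with $n$, and they do not give the joint law of all entries in total variation. Normal approximations for exponential families (Portnoy, 1988) need fewer parameters than observations. Golubev et al. (2010) prove equivalence with white noise for stationary Gaussian series.

The normalized Wishart matrix is close to a Gaussian matrix only if $n\gg p^3$ (Jiang and Li, 2015; Bubeck et al., 2016). Brennan et al. (2021) study its entries on a given graph when the covariance is the identity. Their conditions involve subgraph counts, such as the number of triangles, which can grow with $p$ even at bounded degree.

Closest in purpose is the work of Bresler and Harbuzova (2025), who remove the dependence in polynomial time for a sparse rank-one signal. They need $n\gg p^2$, or $n\gg p$ at the computational threshold. Our conversions are less efficient to compute, but they hold for all well-conditioned matrices in $\mathcal L$ and allow $n\ll p$.

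Several ingredients are borrowed. Gaussian cloning is used by Brennan et al. (2018), and exact pivots built from instruments go back to Anderson and Rubin (1949). Unbiased estimation of polynomials is standard in functional estimation (Nemirovski, 2000), and we use the polar forms described by Ramshaw (1989). Tensor estimates like those in Lemma 1 appear in Deng et al. (2022). The new ingredient is the iteration of Section 4.2, which corrects the whole distribution of an estimator and not only its bias.

## 4. Algorithmic Aspects

We describe the estimator when $\Theta=I+E(\theta)$ and $\|E(\theta)\|\le\delta$ for a known $\delta\in(0,1)$. The general case is reduced to this one in Appendix A. The estimator first builds a random polynomial in a variable $\vartheta\in\mathbb R^k$ whose value at the unknown $\theta$ is $\theta$ plus white noise. It then makes the polynomial nearly constant while keeping this property.

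Let $\alpha\ge1$ set the desired accuracy, and put

$$N=(np)^2,\qquad R=\lceil(\alpha+20)\log_2N\rceil,\qquad q=R+1.$$

A *series of order* $o$ is a formal sum $T=\sum_{r\ge0}\lambda^rT_r(\vartheta)$, where $T_r$ is a polynomial of degree at most $r+2-o$ with values in tensors of order $o$. Vectors have order 1 and matrices order 2. The degree restriction is preserved by the derivative $\nabla$ in $\vartheta$ and by contracting two series along one index. We write $[T]$ for the truncation to $r\le R$. The only role of $\lambda$ is to keep the degrees bounded.

The letters $Z$ and $g$, with or without indices, denote new independent arrays of standard normal variables.

### 4.1 Construction of a Pivot

**Step 1:** Let $X$ be a batch of $\nu$ observations and let $m=1+\lceil1/\delta\rceil$. Form the $\nu\times mp$ matrix $U=(U_1,\dots,U_m)$ with
$$U_l=m^{-1/2}X+Z_l-m^{-1}\sum_jZ_j.$$
Define $m\times m$ matrices by $\Pi_{jl}=1/m$ and $L_{jl}=1\{j<l\}$. Put $B(\vartheta)=\Pi\otimes E(\vartheta)$.

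**Step 2:** Define linear maps into $\mathbb R^k$ by
$$\mathcal T(W)_e=\langle U(L\otimes E_e),W\rangle,\qquad \mathcal B\vartheta=\mathcal T(UB(\vartheta)).$$
Compute the matrix $\mathcal B$ also from $\nu'=\lceil\delta\nu\rceil$ further observations, multiply it by $\nu/\nu'$, and call the result $\mathcal B_0$. Put $\mathcal A=\mathcal B_0^{-1}\mathcal T$.

**Step 3:** Write $\phi(x)=(8\delta-x)^{1/2}=\sum_r\phi_rx^r$, and let
$$\varsigma^2=\frac{2(1+\delta)^4}{(1-\delta)\nu},\qquad\sigma_\nu^2=(1+9\delta)\varsigma^2.$$
If $\mathcal B_0$ is singular or $\|\mathcal A\|>\varsigma$, set $P=0$. Otherwise set

$$P=\vartheta-\mathcal A\Big(U+UB(\vartheta)+Z\sum_{r\le R}\lambda^r\phi_rB(\vartheta)^r\Big)+\{\sigma_\nu^2I-(1+8\delta)\mathcal A\mathcal A^*\}^{1/2}g. \tag{2}$$

### 4.2 Removal of the Unknown Parameter

The input consists of a truncated vector series $F$, a number $\beta>0$, and $qR^2$ independent pivots with a common noise level $\sigma$.

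**Step 4:** Let $\mathbf F$ be the polar form of $F$, that is, the unique symmetric function of $q$ arguments that is affine in each and satisfies $\mathbf F(\vartheta,\dots,\vartheta)=F(\vartheta)$. Let $\mathbf J$ be the polar form of $\nabla F$ with $R$ arguments. Take $q$ unused pivots $P^1,\dots,P^q$ and put

$$J_i=q^{-1}[\mathbf J(P^1,\dots,P^{i-1},\vartheta,\dots,\vartheta)],\qquad M_i=(c^2I-\sigma^2J_iJ_i^\top)^{1/2},\qquad c=2\sigma\beta/q.$$

The root is defined by the binomial series. Its coefficients converge if the $\lambda^0$ coefficient of $J_i$, a constant matrix, has norm below $c/\sigma$. Otherwise set $M_i=0$.

**Step 5:** Replace $\beta$ by $\beta/2$ and $F$ by

$$F^+=[\mathbf F(P^1,\dots,P^q)]+\sum_{i=1}^q[M_i]g_i. \tag{3}$$

**Step 6:** Perform $R^2$ rounds of Steps 4 and 5. Let $u$ be the sum of $qc^2$ over the rounds. Evaluate the last series at $\lambda=1$ and $\vartheta=0$, and add $(\sigma^2\beta^2-u)^{1/2}g$, where $\beta$ has its initial value.

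The estimator takes for $F$ the pivot (2) of one large batch. The other pivots come from small batches.

## 5. Theoretical Properties

Fix $0<a<b$, $\epsilon\in(0,1)$ and $\alpha\ge1$. We use the following conditions.

(A) $\Theta\in\mathcal L$, where $\mathcal L$ is known.

(B) $aI\preceq\Theta\preceq bI$, where $a$ and $b$ are known.

(C) $n\ge C_0\,v\log^{12}(np)$.

Conditions (A) and (B) define the parameter set. Condition (C) does not involve the number $k$ of parameters.

Proposition 1 is the main result.

**Proposition 1** *There is a constant $C_0=C_0(a,b,\epsilon,\alpha)$ such that, under (A) to (C), there are conversions with error at most $(np)^{-\alpha}$*

*(i) from the sample to the network with $\sigma^2=(1+\epsilon)b^2/n$;*

*(ii) from the network with $\sigma^2=(1-\epsilon)a^2/n$ to the sample.*

Proposition 2 shows that the constants are optimal, and that (C) is necessary up to logarithms for every candidate graph.

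**Proposition 2** *Let the parameter set be given by (A) and (B).*

*(i) If $n\to\infty$ and the errors tend to zero, conversions to the network require $\liminf n\sigma^2\ge b^2$. Conversions to the sample require $\limsup n\sigma^2\le a^2$.*

*(ii) There are positive $c,C,n_0$, depending only on $a$ and $b$, such that the following holds for $\mathcal L=\mathcal L_H$, $d\ge1$ and $n\ge n_0$. A conversion to the network with error $1/4$ requires $\sigma\ge c\min(\sqrt d/n,1)$. A conversion to the sample with error $1/4$ requires $\sigma^2\le C/\sqrt{nd}$.*

Thus, as $n\to\infty$, either conversion at a level $\sigma^2\asymp1/n$ forces $d=O(n)$.

Proposition 3 shows that knowing the degree of the true graph does not suffice, even if only a binary network is wanted.

**Proposition 3** *Let $a<1<b$ and $p\ge3$. Let $\hat A$ be a possibly randomized estimator of the adjacency matrix, and let $f:\mathbb R\to[0,1]$. Suppose that, for every $\Theta$ that satisfies (B) and whose graph has maximal degree at most two, the law of $(\hat A_{ij})_{i<j}$ is within total variation distance $1/4$ of $\bigotimes_{i<j}\mathrm{Bernoulli}(f(\Theta_{ij}))$. Then*

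$$|f(x)-f(0)|\le C(1+n|x|)/\sqrt p\qquad\text{for }|x|\le c,$$

*where $c,C>0$ depend only on $a$ and $b$.*

If $n=o(p)$, such an estimator selects edges of weight $O(n^{-1/2})$ with the same probability as absent edges, up to $o(1)$. If $n=o(\sqrt p)$, this holds even for weights of small constant size.

## 6. On the Validity of Two-Step Community Detection

Let $\hat\Theta$ and $\sigma$ be the output and the noise level in Proposition 1(i), for $\mathcal L=\mathcal L_H$. The estimator $\hat\Theta$ uses no information about communities. Proposition 4 states in what sense it can be treated as an observed network.

**Proposition 4** *Assume (C) with $C_0$ large enough.*

*(i) Under (A) and (B), the values $2\Phi(-|\hat\Theta_{ij}|/\sigma)$, $ij\in H$, are within total variation distance $(np)^{-\alpha}$ of jointly independent p-values that are uniform on the absent edges. Here $\Phi$ is the standard normal distribution function.*

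*(ii) Let the nodes have labels $z_1,\dots,z_p$. Let $\Theta\in\mathcal L_H$ be random and positive definite, with independent entries $\Theta_{ij}\sim\mu_{z_iz_j}$ for $ij\in H$ and an arbitrary diagonal. Suppose that (B) holds with probability at least $1-\eta$. Then the graph $\{ij\in H:|\hat\Theta_{ij}|>t\}$ is within distance $\eta+(np)^{-\alpha}$ of a stochastic block model restricted to $H$. Its connection probabilities are $\int\mathbb P(|x+\sigma g|>t)\,\mu_{z_iz_j}(dx)$.*

*(iii) Under (A) and (B), the output law of any procedure that uses $n$ observations can be reproduced, up to distance $2(np)^{-\alpha}$, from the estimator $\hat\Theta$ based on $\lceil n(1+\epsilon)b^2/\{(1-\epsilon)a^2\}\rceil$ observations.*

Part (ii) supplies the Bernoulli assumption that two-step methods need. Part (iii) covers every joint method, including that of Pircalabelu and Claeskens (2020). When the dependence is weak, so that $b/a$ is close to one, passing to a network with independent noise costs only a small fraction of the sample. By Proposition 1(ii), lower bounds proved for the network also hold for the graphical model.

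## 7. Discussion

Under (A) and (B), the maximal degree of the candidate graph determines, up to logarithms, when a sample and a noisy network can be exchanged. The candidate graph may come from screening a separate part of the data. Proposition 1 then holds conditionally, whenever the screened graph contains the true one and satisfies (C). By Proposition 3, the concern of Pircalabelu and Claeskens (2020) is justified when $n=o(p)$ and weak edges can occur anywhere.

The exponent 12 has not been optimized. The series in Section 4 have $\exp\{O(\log^2(np))\}$ coefficients, so the estimator is not offered as a practical method. Nothing here asserts that the graphical lasso itself has independent errors. We leave open whether polynomial-time conversions exist under (C) for all candidate graphs.

## Appendix A

Constants $C$ may depend on $a,b,\epsilon,\alpha$ and on the fixed numbers $\delta$ and $m$. The constant $C_0$ is chosen last, so $R$ is large and $R^{12}v/n$ is as small as needed. All tensor indices take at most $N$ values.

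An event is *overwhelming* if it fails with probability at most $e^{CR-R^2}$. An intersection of $e^{CR}$ such events is again overwhelming. For example, a standard Gaussian vector of dimension at most $N$ has norm at most $N$ with overwhelming probability. A quantity is *negligible* if it is $O(N^42^{-R})$, which is below $(np)^{-\alpha}$.

### A.1 Tensor Estimates

A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty sets, the inputs and the outputs. Let $\|T\|_\star$ be the largest spectral norm of a flattening. A dot denotes contraction along one index.

**Lemma 1** *(i) If $T$ and $T'$ have order at least 2, then $\|T\cdot T'\|_\star\le\|T\|_\star\|T'\|_\star$.*

*(ii) Let $T$ be fixed, of order between 3 and $R+2$, and fix a flattening of $T\cdot g$. Let $w$ be the larger norm of the two flattenings of $T$ in which the contracted index joins the inputs or the outputs. The flattening of $T\cdot g$ has norm at most $3Rw$ with overwhelming probability, and at most $CRw$ in $L^{R^2}$.*

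**Proof** (i) Fix a flattening of $T\cdot T'$. After exchanging $T$ and $T'$ if necessary, $T$ carries an input and $T'$ carries an output. Regard the contracted index as an output of $T$ and an input of $T'$. The flattening is then a product of flattenings of $T$ and $T'$, each tensored with an identity.

(ii) Theorem 1.5 of Tropp (2012) states that, for $d_1\times d_2$ matrices $B_i$,
$$\mathbb P\Big(\Big\|\sum_ig_iB_i\Big\|\ge tw\Big)\le(d_1+d_2)e^{-t^2/2},\qquad w^2=\max\Big(\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big).$$
Here $d_1+d_2\le2N^{R+2}\le e^{R^2}$. Take $t=3R$, or integrate the tail. ∎

Suppose that $\xi$ is independent of $T$ and is a mixture of centered Gaussian vectors with covariances at most $\sigma^2I$. The two parts together give, with overwhelming probability,

$$\|T\cdot\xi\|_\star\le3R\sigma\|T\|_\star. \tag{4}$$

For a series $T$, write $\bar T=\sum_rT_r(\theta)$. For $s>0$ and order at least 2, define

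$$\|T\|_s=\sum_{r,j\ge0}2^r\frac{s^j}{j!}\|\nabla^jT_r(\theta)\|_\star .$$

This norm depends on $\theta$ and is used only in the analysis. Truncation does not increase it, and changes $\bar T$ by at most $2^{-R}\|T\|_s$. Leibniz's rule, Lemma 1(i) and the degree restriction give

$$\|T\cdot T'\|_s\le\|T\|_s\|T'\|_s,\qquad\|\nabla[T]\|_s\le\frac Rs\|T\|_s,\qquad\|T\cdot Q\|_s\le s\|T\|_s\|\nabla Q\|_s. \tag{5}$$

In the last bound, $T$ has order at least 3 and $Q$ is a vector series with $Q_r(\theta)=0$ for all $r$.

**Lemma 2** *Let $U$ have $\nu\ge v$ independent $N(0,\Sigma)$ rows in $\mathbb R^{mp}$, and let $L,L'$ be $m\times m$ matrices. With overwhelming probability, the $k\times k$ matrix with entries $\langle U(L\otimes E_e),U(L'\otimes E_f)\rangle$ is within $CR^2\sqrt{\nu v}$ of its mean in spectral norm, and*
$$\Big\|\sum_e(L\otimes E_e)^\top U^\top U(L\otimes E_e)\Big\|^{1/2}\le CR\sqrt{\nu v}.$$
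*Here $C$ depends only on $m,L,L'$ and a bound on $\|\Sigma\|$.*

**Proof** Write $U(L\otimes E_e)=ZK_e$ and $U(L'\otimes E_f)=ZK'_f$. The tensor $(K_e)_{xy}$ has norm at most $C$ when $e$ is alone on one side, and at most $C\sqrt v$ when $x$ or $y$ is. The same holds for $K'$.

The first matrix is $Q(Z,Z)$ for a bilinear $Q$. Rotating $(Z,Z')$ by 45 degrees shows that $Q(Z,Z)-Q(Z',Z')$ has the law of $Q(Z,Z')+Q(Z',Z)$. By Jensen's and Markov's inequalities, it suffices to bound $Q(Z,Z')$ in $L^{R^2}$.

Apply Lemma 1(ii) twice to the tensor $1\{i=i'\}(K_eK_f'^\top)_{xx'}$, whose Gaussian indices are $(i,x)$ and $(i',x')$. The indices $e$ and $f$ stay on opposite sides. If the Gaussian indices are on opposite sides, the norm is at most $Cv$. If they are on the same side, it is at most $\sqrt\nu\cdot C\cdot C\sqrt v$. This proves the first claim.

The second quantity is the norm of the matrix $(ZK_e)_{iy}$ with rows $(e,i)$ and columns $y$. The two flattenings in Lemma 1(ii) have norms at most $C\sqrt{\nu v}$ and $C$. ∎

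**Lemma 3** *Let $B(\vartheta)=\sum_e\vartheta_eB_e$, where the $B_e$ are symmetric and orthonormal with $\|\sum_eB_e^2\|\le v$. Suppose $\|B(\theta)\|\le\delta$ and $s\sqrt v\le\delta$. For a fixed linear map $\mathcal A(W)_h=\langle A_h,W\rangle$, put*
$$\rho=\max\Big(\sqrt v\,\|\mathcal A\|,\ \Big\|\sum_hA_h^\top A_h\Big\|^{1/2}\Big).$$
*For any numbers $\phi_r$, the series $F=\sum_{r\le R}\lambda^r\phi_r\mathcal A(ZB(\vartheta)^r)$ satisfies, with overwhelming probability,*
$$\|\nabla F\|_s\le3R\rho\sum_{r\ge1}r2^r|\phi_r|(2\delta)^{r-1}.$$

**Proof** Let $\Delta=B(\theta)$ and $1\le j\le r$. The $j$th derivative of $\mathcal A(ZB(\vartheta)^r)$ at $\theta$ is obtained by contracting $Z_{ix}$ with a sum of $r!/(r-j)!$ tensors. Up to the order of the indices $f_1,\dots,f_j$, each has the form
$$\sum_y(A_h)_{iy}\big(\Delta^{l_0}B_{f_1}\Delta^{l_1}\cdots B_{f_j}\Delta^{l_j}\big)_{xy},\qquad l_0+\dots+l_j=r-j.$$
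Fix a flattening of the derivative. By transposition we may take $h$ to be an output, and then some $f_t$ is an input.

If $(i,x)$ is an input, compose the factors from $x$ to $y$. Each $B$ has one matrix index on each side and contributes at most $\sqrt v$. The last map, from $(i,y)$ to $h$, contributes $\|\mathcal A\|$.

If $(i,x)$ is an output, start with the isometry from $f_t$ to the two matrix indices of $B_{f_t}$, and compose outward in both directions. The other $j-1$ factors $B$ contribute at most $\sqrt v$ each. The last map, from $y$ to $(h,i)$, contributes $\|\sum_hA_h^\top A_h\|^{1/2}$.

In both cases the norm is at most $\rho v^{(j-1)/2}\delta^{r-j}$. Apply Lemma 1(ii) and sum, using
$$\sum_{j=1}^r\frac{s^{j-1}}{(j-1)!}\,\frac{r!}{(r-j)!}\,v^{(j-1)/2}\delta^{r-j}=r(\delta+s\sqrt v)^{r-1}.\qquad∎$$

### A.2 Analysis of the Algorithm

A random truncated vector series $P$ is a *$\sigma$-pivot* if it has the following three properties.

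(P1) The law of $\bar P$ is within $N^22^{-R}$ of $N(\theta,\sigma^2I)$ in total variation.

(P2) For $r\ge1$, $P_r(\theta)$ is a mixture of centered Gaussian vectors with covariances at most $16^{-r}\sigma^2I$.

(P3) $\|\nabla P\|_s\le1/4$ with probability at least $1-N^22^{-R}$.

**Lemma 4** *In the setting of Section 4, let $\nu\ge CR^4v$ with $C$ large, and let $s\sqrt v\le\delta$. Then (2) is a $\sigma_\nu$-pivot, and $\|\nabla P\|_s\le CR^2\sqrt{v/\nu}$ with overwhelming probability.*

**Proof** The rows of $U$ have concentration matrix $\Omega=I+B(\theta)$. Hence
$$\mathbb E\,\mathcal T\mathcal T^*\preceq\frac{\nu m(m-1)}{2(1-\delta)}I,\qquad\mathbb E\,\mathcal B=\frac{\nu(m-1)}2\big(\operatorname{tr}E_e\Theta^{-1}E_f\big)_{ef}\succeq\frac{\nu(m-1)}{2(1+\delta)}I.$$
Also $m/(m-1)\le1+\delta$. By Lemma 2, with overwhelming probability,
$$\|\mathcal A\|\le\varsigma,\qquad\|\mathcal B_0^{-1}\|\le C/\nu,\qquad\|I-\mathcal B_0^{-1}\mathcal B\|\le CR^2\sqrt{v/\nu},$$
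and the number $\rho$ of Lemma 3 is at most $CR\sqrt{v/\nu}$.

The $\lambda^0$ coefficient of $\nabla P$ is $I-\mathcal B_0^{-1}\mathcal B$. Since $|\phi_r|\le(8\delta)^{1/2-r}$, Lemma 3 applied conditionally on $\mathcal A$ bounds the rest by $CR\rho$. This proves the bound on $\nabla P$ and (P3). Given $\mathcal A$, the vector $P_r(\theta)$ with $r\ge1$ is centered Gaussian with covariance at most $8\delta\varsigma^264^{-r}I$. This proves (P2).

For (P1), put $V=U\Omega+Z\phi(B(\theta))$. Its rows have covariance $\Omega+8\delta I-B(\theta)=(1+8\delta)I$, and their cross-covariance with the corresponding rows of $U$ is $I$. So the block $V_l$ is independent of $(U_j,V_j)_{j<l}$.

Condition on an invertible $\mathcal B_0$. Then $\mathcal A(V)=\sum_l\mathcal A_l(V_l)$, where $\mathcal A_l$ depends only on $U_1,\dots,U_{l-1}$. Replace $\mathcal A_l$ by zero from the first $l$ at which $\|\sum_{j\le l}\mathcal A_j\mathcal A_j^*\|>\varsigma^2$. This rule is predictable and changes nothing when $\|\mathcal A\|\le\varsigma$. Successive conditioning gives, for every $t\in\mathbb R^k$,
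$$\mathbb E\exp\{\mathrm i\langle t,\mathcal A(V)\rangle+(1+8\delta)|\mathcal A^*t|^2/2\}=1.$$
It follows that $-\mathcal A(V)$ plus the last term of (2) has exactly the law $N(0,\sigma_\nu^2I)$.

Omitting the powers $r>R$ moves this vector by at most $8^{-R}N\sigma_\nu$, with overwhelming probability. Given everything else, the last term of (2) is Gaussian with covariance at least $\delta\varsigma^2I$. The move therefore costs at most $CN8^{-R}$ in total variation. ∎

**Lemma 5** *Let $s=48R^2\sigma$ and $|\theta|\le Ns$. Let $F$ be a fixed truncated vector series with $\|\nabla F\|_s\le\beta$. With independent $\sigma$-pivots, the output of Steps 4 to 6 is within negligible total variation distance of $N(\bar F,\sigma^2\beta^2I)$.*

**Proof** Couple each pivot, independently of the others, with a vector $\xi\sim N(0,\sigma^2I)$. Outside an event of negligible probability, all pivots satisfy $\bar P=\theta+\xi$ and $\|\nabla P\|_s\le1/4$. We also intersect $e^{CR}$ overwhelming events below. Consider one round.

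*The derivative is halved.* Write
$$P-\theta=\xi+\sum_{r\ge1}(\lambda^r-1)P_r(\theta)+Q,$$
where all coefficients of $Q$ vanish at $\theta$ and $\nabla Q=\nabla P$. Let $T$ be a truncated series of order at least 3 that is independent of $(P,\xi)$. Apply (4) to its Taylor coefficients, and use (P2) and (5). Since $1+\sum_{r\ge1}(2^r+1)4^{-r}\le3$, we get
$$\|[T\cdot(P-\theta)]\|_s\le(9R\sigma+s/4)\|T\|_s\le s\|T\|_s. \tag{6}$$
By (5), the bound $s\|T\|_s$ also holds with $\vartheta$ in place of $P$.

With $J=\nabla F$, uniqueness of polar forms gives
$$\mathbf J(y_1,\dots,y_R)=\sum_{j=0}^R\frac1{j!}\binom Rj^{-1}\sum_{|S|=j}\nabla^jJ(\theta)\big((y_i-\theta)_{i\in S}\big),$$
where $S$ ranges over subsets of $\{1,\dots,R\}$. Let the arguments be distinct pivots or copies of $\vartheta$, and insert them one at a time. Each pivot is independent of the series into which it is inserted, so (6) applies. Thus
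$$\|[\mathbf J(y_1,\dots,y_R)]\|_s\le\|J\|_s\le\beta.$$

In particular $\|J_i\|_s\le\beta/q$. By (5), the binomial series for $M_i$ converges, $\|M_i\|_s\le2c$, and $\bar M_i=(c^2I-\sigma^2\bar J_i\bar J_i^\top)^{1/2}$.

The derivative of $\mathbf F$ in one argument is $q^{-1}\mathbf J$ evaluated at the others. By the chain rule, the derivative of the first term of (3) has norm at most $\beta\max_i\|\nabla P^i\|_s\le\beta/4$. By (4) and (5), the derivative of the second term has norm at most $q\cdot3R\cdot(R/s)\cdot2c=\beta/4$. Therefore $\|\nabla F^+\|_s\le\beta/2$.

*The value changes by white noise.* Replacing the arguments of $\mathbf F$ one at a time shows that
$$F^+=F+\sum_i\big\{[J_i(P^i-\vartheta)]+[M_i]g_i\big\}.$$
With overwhelming probability, $|g_i|\le N$ and $\sum_r2^r|(P^i-\vartheta)_r(\theta)|\le3N\sigma$. Hence
$$\Big|\overline{F^+}-\bar F-\sum_i\zeta_i\Big|\le7N2^{-R}\sigma\beta,\qquad\zeta_i=\bar J_i\xi_i+(c^2I-\sigma^2\bar J_i\bar J_i^\top)^{1/2}g_i.$$
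Put $\zeta_i=cg_i$ when $\sigma\|\bar J_i\|>c$, so that $\zeta_i$ is defined on the whole probability space. The matrix $\bar J_i$ is determined before $(\xi_i,g_i)$ is drawn. Given the past, $\zeta_i$ is therefore exactly $N(0,c^2I)$.

*Conclusion.* The sum $\zeta$ of the $\zeta_i$ over all rounds is $N(0,uI)$, with $u\le16\sigma^2\beta^2/(3q)\le\sigma^2\beta^2/2$. The last series $F^*$ has degree at most $R+1$ and $\|\nabla F^*\|_s\le2^{-R^2}\beta$. Taylor's formula gives
$$\Big|\sum_rF_r^*(0)-\overline{F^*}\Big|\le sN^{R+1}2^{-R^2}\beta\le2^{-R}\sigma\beta.$$
Before the final noise is added, the output is thus within $15N2^{-R}\sigma\beta$ of $\bar F+\zeta$. The final noise is independent and has variance at least $\sigma^2\beta^2/2$, so this difference is negligible in total variation. ∎

### A.3 Proofs of the Propositions

**Proof of Proposition 1** Whenever a matrix inequality needed by a procedure fails, the procedure returns zero.

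*The normalized case.* Let $\Theta=I+E(\theta)$ with $\|E(\theta)\|\le\delta<1$. Build one pivot $F$ with $\nu_1=\lfloor n/(1+3\delta)\rfloor$, and $qR^2$ pivots with $\nu_2=\lfloor\delta\nu_1/(8R^3)\rfloor$. These use at most $n$ observations.

Put $\sigma=\sigma_{\nu_2}$ and $s=48R^2\sigma$, so that $\sigma^2\asymp R^3/n$. Since $R^7v/n$ is small, Lemma 4 applies to all the pivots. Also $|\theta|\le\sqrt p\le Ns$. Apply Lemma 5 conditionally on $F$, with $\beta=CR^2\sqrt{v/n}$, and then apply (P1) to $F$. Up to negligible error the output is
$$N\big(\theta,(\sigma_{\nu_1}^2+\sigma^2\beta^2)I\big),\qquad\text{where }\sigma^2\beta^2\le CR^7v/n^2\le\delta/n.$$
We obtain a network with squared noise level at most $\omega(\delta)/n$, where $\omega(\delta)$ is finite and tends to 1 as $\delta\to0$.

*A change of coordinates.* Let $\Theta_0\in\mathcal L$ have eigenvalues in $[a',b']$ with $a'>0$, and put $\Psi(W)=\Theta_0^{-1/2}W\Theta_0^{-1/2}$. The rows of $X\Theta_0^{1/2}$ have concentration matrix $\Psi(\Theta)$. This matrix lies in $\mathcal L'=\Psi(\mathcal L)$, which contains $I$.

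The singular values of $\Psi$ lie in $[1/b',1/a']$. The noise matrix $G'$ of $\mathcal L'$ therefore has covariance at most that of $b'\Psi(G)$. Since $\mathbb EG^2=2\sum_eE_e^2$, it follows that $v(\mathcal L')\le(b'/a')^2v$.

*Part (i).* Fix a small $\delta$. Rescale $\lfloor\delta n\rfloor$ observations to have concentration matrix $2\Theta/(a+b)$, and apply the normalized case with $(b-a)/(b+a)$ in place of $\delta$. By Lemma 1(ii), $\|G\|\le CR\sqrt v$ with overwhelming probability. We thus obtain $\Theta_0\in\mathcal L$ such that
$$\|\Theta_0-\Theta\|\le CR\sqrt{v/n} \tag{7}$$
outside an event of negligible probability. Then $\|\Psi(\Theta)-I\|\le\delta$, $\|\Theta_0\|\le(1+\delta)b$ and $v(\mathcal L')\le Cv$.

Given $\Theta_0$, apply the normalized case in $\mathcal L'$ to the remaining observations, and transform back by $\Psi^{-1}$. Up to negligible error, the result is $\Theta$ plus Gaussian noise with a known covariance. This covariance is at most
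$$\frac{(1+\delta)^2b^2\,\omega(\delta)}{(1-\delta)n}$$
times that of $G$. For small $\delta$ the factor is below $(1+\epsilon)b^2/n$. Adding independent Gaussian noise with the missing covariance proves (i).

*Part (ii).* By sufficiency, an observation from $N(\theta,\tau^{-1}I)$ can be split into independent observations whose precisions sum to $\tau$. Use a fraction $\epsilon/2$ of the precision to obtain $\Theta_0$, which again satisfies (7). Apply $\Psi$ to the rest, and add noise to make its covariance a multiple of the identity.

This reduces the problem to the following one. We have $\Theta=I+\Delta$ with $\Delta=E(\theta)$ and $\|\Delta\|\le CR\sqrt{v/n}$, and we observe $\theta$ with precision $(1+\epsilon/4)n/2$. A sample for this problem, multiplied by $\Theta_0^{-1/2}$, is a sample for the original one.

Let $\gamma=m^2/(m-1)^2$, and choose $m$ so large that
$$\gamma^2(m+1)/(2m)+1/m\le(1+\epsilon/4)/2. \tag{8}$$
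Consider the $n\times p$ matrices
$$S_0=0,\qquad S_{l+1}=S_l(I-\gamma\Delta/m)+m^{-1/2}Z_l,\qquad0\le l<m.$$
The rows of $S_l$ are independent $N(0,\psi_l(\Delta))$, where $\psi_l(x)=m^{-1}\sum_{j=0}^{l-1}(1-\gamma x/m)^{2j}$.

This chain can be simulated. Put $\mathcal A_l\vartheta=(\gamma/m)S_lE(\vartheta)$ and $\tau_l=\gamma^2n(l+1)/m^2$. Since $\psi_l(0)=l/m$, Lemma 2 gives $\|\mathcal A_l\|^2\le\tau_l/m$ with overwhelming probability. On this event, if $Y_l\sim N(\theta,\tau_l^{-1}I)$ is a new piece of the observation, then
$$S_l-\mathcal A_lY_l+(I/m-\mathcal A_l\mathcal A_l^*/\tau_l)^{1/2}g$$
has exactly the conditional law of $S_{l+1}$. By (8), precision at least $n/m$ is left over.

Now put
$$\phi(x)=\{(1+x)^{-1}-(1-1/m)\psi_m(x)-1/(2m)\}^{1/2}.$$
Then $\phi(0)^2=1/(2m)$, and the choice of $\gamma$ gives $\phi'(0)=0$. So $\phi$ is analytic near zero, with $\phi_1=0$ and $|\phi_r|\le C^r$. The matrix
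$$(1-1/m)^{1/2}S_m+Z\phi(\Delta)+(2m)^{-1/2}Z' \tag{9}$$
has independent $N(0,\Theta^{-1})$ rows. It remains to simulate the sum of its last two terms, independently of $S_m$.

Split precision $n/m$ into $qR^2$ observations of variance $\sigma^2=mqR^2/n$. Viewed as constant series, they are $\sigma$-pivots. With $s=48R^2\sigma$, both $\|\Delta\|$ and $s\sqrt v$ are at most $\delta_n=CR^{7/2}\sqrt{v/n}$, and $|\theta|\le Ns$.

Draw $Z$ and let $F=\sum_{r\le R}\lambda^r\phi_rZE(\vartheta)^r$. Lemma 3 applies with $\mathcal A$ the identity and $\rho=\sqrt n$. Because $\phi_1=0$, it gives $\|\nabla F\|_s\le\beta:=CR\sqrt n\,\delta_n$. Therefore
$$\sigma^2\beta^2\le CR^{12}v/n\le1/(2m).$$
Apply Lemma 5 given $Z$, and add noise to raise the variance to $1/(2m)$. Finally, $|\bar F-Z\phi(\Delta)|\le N2^{-R}$ with overwhelming probability. We have simulated (9) with negligible error. ∎

**Proof of Proposition 2** We use throughout that a Markov kernel cannot increase total variation distance.

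(i) Compare $tI$ with $t(1\pm\sqrt{2/(np)})I$, taking $t=b$ with the minus sign or $t=a$ with the plus sign. By local asymptotic normality of the Gaussian scale family, the distance between the two samples tends to $2\Phi(1/2)-1$. The distance between the two networks is $2\Phi\{t/(2\sigma\sqrt n)\}-1$. Both claims follow.

(ii) Rescale so that $a<1<b$, and let node 1 have degree $d$.

For the first claim, choose $d'=\min(d,n^2)$ of its neighbors. Starting from $Y\sim N(0,I)$, add $u_jY_1$ to each chosen $Y_j$. Here $u_j=\pm t$ with independent random signs, and $t^2=c_1/(n\sqrt{d'})$. For small $c_1$, the concentration matrix satisfies (A) and (B), and $\Theta_{11}=1+c_1\sqrt{d'}/n$. If $u'$ is an independent copy of $u$, the divergence of this mixture of samples from the sample with $\Theta=I$ satisfies
$$1+\chi^2=\mathbb E(1-2\langle u,u'\rangle)^{-n/2}\le\mathbb E\,e^{2n|\langle u,u'\rangle|}.$$
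The variable $n\langle u,u'\rangle$ is $c_1$ times a standardized sum of signs. So the total variation distance is at most $1/4$ for small $c_1$. After conversion, $N(1,2\sigma^2)$ and $N(1+c_1\sqrt{d'}/n,2\sigma^2)$ must be within distance $3/4$. This gives the first claim.

For the second claim, keep a unit diagonal and give the $d$ edges at node 1 independent random weights $\pm t$, with $dt^2=C_1/\sqrt n$. The variance of $Y_1$ becomes $(1-C_1/\sqrt n)^{-1}$. For $C_1$ and then $n_0$ large, (B) holds and the mixture of samples is at distance at least $3/4$ from the sample with $\Theta=I$. The corresponding networks must then be at distance at least $1/4$. Hence
$$5/4\le1+\chi^2=\cosh^d(t^2/\sigma^2)\le\exp\{C_1^2/(2nd\sigma^4)\}.\qquad∎$$

**Proof of Proposition 3** The proof hides common neighbors, in the spirit of the lower bound of Ren et al. (2015). It uses the second moment calculation for shuffled databases (see Elimelech and Huleihel, 2023).

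Let $h=\lfloor p/3\rfloor$ and let $|x|$ be small. Under the null, $h$ independent pairs $(Y_i,Y_i')$ have a concentration matrix with unit diagonal and off-diagonal entry $x$. All other variables, among them $Y_1'',\dots,Y_h''$, are independent standard normals. Then $w_i=\sqrt{(1+x)/2}\,(Y_i+Y_i')$ has variance one.

Under the alternative, $\pi$ is a uniform permutation and $Y''_{\pi(i)}=\rho w_i+(1-\rho^2)^{1/2}g_i$. The graph has degree at most two, and (B) holds for small $\rho$. The entry of each pair becomes $x+y$, where $y=\rho^2(1+x)/\{2(1-\rho^2)\}$.

For fixed $\pi$, the likelihood ratio is a product of Mehler kernels, whose eigenvalues are $\rho^j$, $j\ge0$. A cycle of length $l$ in $\pi^{-1}\pi'$ therefore contributes the factor $c_l=(1-\rho^{2l})^{-n}$ to the second moment. The cycle counts $N_l$ of a uniform permutation satisfy $\mathbb E\prod_l\binom{N_l}{j_l}\le\prod_l(l^{j_l}j_l!)^{-1}$. Expanding in powers of $c_l-1$ gives, for small $n\rho^2$,
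$$1+\chi^2=\mathbb E\prod_lc_l^{N_l}\le\exp\Big\{\sum_l(c_l-1)/l\Big\}\le e^{Cn\rho^2}.$$
So there is $c_2>0$ such that the two sample laws are within distance $1/4$ for every $0\le y\le c_2/n$.

Restrict $\hat A$ to the $h$ pairs. The laws $\mathrm{Bernoulli}(f(x))^{\otimes h}$ and $\mathrm{Bernoulli}(f(x+y))^{\otimes h}$ are then within distance $3/4$. Hoeffding's inequality yields $|f(x+y)-f(x)|\le\sqrt{2\log(8)/h}$. Summing over at most $1+n|x|/c_2$ steps between 0 and $x$ completes the proof. ∎

**Proof of Proposition 4** Parts (i) and (ii) hold exactly when $\hat\Theta$ is replaced by (1). Apply Proposition 1(i), conditionally on $\Theta$ in part (ii). In part (iii), the squared noise level of $\hat\Theta$ is at most $(1-\epsilon)a^2/n$. Add noise to reach this level, apply Proposition 1(ii), and run the given procedure on the result. ∎

## References

T. W. Anderson and H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. *The Annals of Mathematical Statistics*, 20:46–63, 1949.

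M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *Conference on Learning Theory*, 2018.

M. Brennan, G. Bresler, and B. Huang. De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions. arXiv:2103.14011, 2021.

G. Bresler and A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation. arXiv:2503.02802, 2025.

S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49:503–532, 2016.

Y. Deng, A. R. Nahmod, and H. Yue. Random tensors, propagation of randomness, and nonlinear dispersive equations. *Inventiones Mathematicae*, 228:539–686, 2022.

D. Elimelech and W. Huleihel. Phase transitions in the detection of correlated databases. In *International Conference on Machine Learning*, 2023.

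G. K. Golubev, M. Nussbaum, and H. H. Zhou. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *The Annals of Statistics*, 38:181–214, 2010.

J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9:1205–1229, 2015.

T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 28:804–847, 2015.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *The Annals of Statistics*, 43:215–237, 2015.

A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*. Springer, 2000.

E. Pircalabelu and G. Claeskens. Community-based group graphical lasso. *Journal of Machine Learning Research*, 21:1–32, 2020.

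S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*, 16:356–366, 1988.

L. Ramshaw. Blossoms are polar forms. *Computer Aided Geometric Design*, 6:323–358, 1989.

Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43:991–1026, 2015.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
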